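# Leakage-Free Feature Selection with Sequential Unmasking

Claude

*Autonomous unpublished manuscript*

## Abstract

An instance-wise feature selector is leakage-free when the probability of each mask depends only on the values it reveals. Unmasking features sequentially guarantees this property, and Oosterhuis, Lyu and Anand conjectured that every leakage-free selector arises in this way. The literal conjecture fails on a classical three-bit example. We study the question that remains: how many features must a sequential policy read to match a leakage-free selector that reveals $k$? We prove that the answer is $2^{\Theta(k)}$, with base between $\sqrt5$ and $3$. For the upper bound, we complete the unread features and run the unchanged selector on the completions. A policy that may also re-mask features then reproduces every selector exactly, with at most $(3^k-1)/2$ expected reads, in any dimension and for any feature spaces. For the lower bound, we give classification problems on which a selector has vanishing error, while every policy with $5^{k/2}/k^9$ reads stays near chance. This gap is larger than any that binary features allow. For independent features, posterior completion matches the selector's error within $\varepsilon$ using $O(k^2/\varepsilon^2)$ reads.

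## 1 Introduction

Instance-wise feature selection explains a prediction by giving the predictor only a few features chosen for that input (Chen et al., 2018; Yoon et al., 2019). A selector trained together with its predictor, however, can write the answer into the mask itself (Jethani et al., 2021). Oosterhuis et al. (2024) characterized the selectors that cannot do this: the probability of each mask must depend only on the revealed values.

A simple way to meet this condition is to unmask features in sequence, basing each choice on values already seen. Oosterhuis et al. call this *sequential unmasking without reversion* (SUWR). They conjectured that, when the features have product support, SUWR describes every leakage-free selector. Restricting attention to sequential policies would then cost no accuracy at any sparsity level.

Examples from the missing-data literature already contradict the literal statement (Robins and Gill, 1997). They do not say how much is lost. To our knowledge, the largest published gap between the two feature budgets is nearly quadratic, and for general features no upper bound in terms of the selector's budget alone was known. The cost of sequential access could therefore have been polynomial, exponential, or unbounded.

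We show that it is exponential. Unread features can be viewed as missing data. Khan et al. (2026) train on incomplete records by completing them and applying an unchanged complete-data loss. Under missing at random (MAR), individual patterns are biased in their analysis, but the biases cancel because the pattern propensities sum to one at every completed point. A leakage-free selector is exactly a MAR mechanism. For independent features, we apply their posterior completion to the selector itself. For general features, cancellation across completions by a fixed reference point yields an exact sampler, and mask weights whose low-degree terms cancel only in aggregate yield the lower bound. Table 1 collects the results.

| Setting | Earlier work | This paper |
|---|---|---|
| General features, upper bound | none in terms of $k$ alone | $(3^k-1)/2$ expected reads, exact |
| General features, lower bound | $k^{2-o(1)}$ | $\Omega(5^{k/2}/k^9)$ |
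| Independent features | $O(k^2\log^2k)$ for bits, error $0.49$ | $O(k^2/\varepsilon^2)$, excess error $\varepsilon$ |

*Table 1: Sequential reads needed to match a leakage-free selector of budget $k$.*

**Contributions.**

- We prove that the conjecture becomes true once re-masking is allowed. Every leakage-free selector is generated by a policy that never holds more than $k$ values and takes at most $(3^k-1)/2$ expected steps.
- We prove a lower bound with base $\sqrt5$, which exceeds the largest base possible for binary features. The same construction separates $O(\log d)$ revealed features from $d^{1/7}$ sequential reads.
- We show that large gaps require dependent features. Under independence, a quadratic budget suffices for every label distribution.

## 2 Related Work

**Feature selection and missing data.** Dynamic feature selection acquires features sequentially by design (Covert et al., 2023). Oosterhuis et al. (2024) also optimize over all leakage-free selectors by linear programming, and our results compare these two classes. In statistics, Robins and Gill (1997) showed that sequential mechanisms do not exhaust MAR, and Gill and Grünwald (2008) gave a procedural description of coarsening at random. Our focus is the number of values that a procedure must read.

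**Query complexity.** For binary features, leakage-free selectors are the fractional subcube partitions of Jain and Klauck (2010). Mixtures of deterministic ones can be simulated with $O(k^2)$ reads (Jain et al., 2014), which is nearly tight (Ambainis et al., 2016). For a Boolean function predicted with worst-case error $1/8$, Harsha et al. (2016) reach error $0.49$ under product distributions with $O(k^2\log^2k)$ reads. Smyth (2002) proved a related quadratic bound.

**Proof techniques.** Our sampler is a weighted form of the involution principle of Garsia and Milne (1981). The tags in our lower bound adapt ideas from locally acyclic covers (Otto, 2012) and the iterated unwinding of cycles (Hubička et al., 2022). They use parity obstructions as in Atserias and Kolaitis (2021). Geometric noise is borrowed from differential privacy (Ghosh et al., 2009). Limiting an adaptive algorithm through a sparse family of candidate sets follows Yamakawa and Zhandry (2022).

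## 3 Preliminaries and Problem Setup

Let $X$ take values in a product $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$ of standard Borel spaces, and let $Y\in\{-1,1\}$ be a label.

**Selectors.** A selector reveals the set $\Lambda=\lambda\subseteq[d]$ with probability $\pi_\lambda(X)$. It is *leakage-free* if each measurable function $\pi_\lambda\ge0$ depends only on $x_\lambda$, where
$$\sum_{\lambda\subseteq[d]}\pi_\lambda(x)=1\qquad\text{for every }x\in\mathcal X.\tag{1}$$
For finite features with full support, this is the condition in Corollary 2.5 of Oosterhuis et al. (2024). The selector has *budget* $k$ if $\pi_\lambda=0$ whenever $|\lambda|>k$. A predictor outputs a sign $\phi_\Lambda(X_\Lambda)$, and its error is the probability that this sign differs from $Y$.

**Sequential policies.** A sequential policy reads features one at a time, using its own randomness and the values read so far. It may know the selector and the law of $(X,Y)$, and its computation is unrestricted. Leaving every read feature unmasked turns it into an equivalent SUWR policy (Appendix A.3).

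Let $Q^\star(k)$ be the smallest number of reads that always suffices to come within $1/4$ of the error of a leakage-free selector of budget $k$. Here "always" ranges over all dimensions, feature spaces, data laws and predictors.

## 4 Sequential Unmasking with Reversion

The selector itself is left as it is. Only the input at which it is evaluated changes.

**1) Some selectors cannot be generated without reversion.** On $\{0,1\}^3$, reveal the cyclically adjacent pair with values $(0,1)$ if there is one, and otherwise reveal everything. This standard example is leakage-free. A feature that a SUWR policy reads first with positive probability appears in its mask with positive probability on every input. Here each feature is omitted with certainty on some input, so no such policy exists.

**2) Completed inputs satisfy an exact balance.** Fix any $z\in\mathcal X$. For $A\subseteq[d]$, let $x^A$ be the completion that equals $x$ on $A$ and $z$ elsewhere. A *state* is a triple $(A,S,\lambda)$ with $A\subseteq S\subseteq\lambda$ and $|\lambda|\le k$. Here $S$ is the unmasked set, $A$ is the part whose true values enter the completion, and $\lambda$ is a proposed mask. The state has weight
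$$W(A,S,\lambda)=\pi_\lambda(x^A),$$
which is computable from $x_S$. Call it *even* or *odd* according to the parity of $|S\setminus A|$.

**Lemma 4.1 (Completion balance).** For every nonempty $S$, the even states and the odd states with unmasked set $S$ have the same total weight.

**3) Reversion reproduces every selector exactly.** The balance lets us exchange an odd state for an even one without reading anything new.

> **Algorithm 1.**
> 1. Draw $\lambda\sim\pi(z)$ and set $A=S=\varnothing$.
> 2. If $A=\lambda$, return $\lambda$.
> 3. Let $i=\min(\lambda\setminus A)$. If $i\notin S$, read $x_i$ and add $i$ to $S$. Otherwise remove $i$ from $S$ and forget $x_i$.
> 4. Keeping $S$ fixed, draw a new even state with probability proportional to its weight. Go to step 2.

**Theorem 4.2 (Exact sequential simulation).** Let $\pi$ be leakage-free with budget $k$. For all $x,z\in\mathcal X$, Algorithm 1 returns $\lambda$ with probability exactly $\pi_\lambda(x)$. It holds at most $k$ values of $x$ at any time, and it executes step 3 at most $(3^k-1)/2$ times in expectation.

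Each state is visited, in expectation, no more often than its weight. Averaging (1) over random completions bounds the total weight by $3^k$. Appendix B.1 contains the proof.

**4) Posterior completion is enough for independent features.** Consider the following Thompson-sampling policy. In each of $R$ rounds, draw a completion $X'$ from the law of $X$ given the values read so far, draw $\Lambda'\sim\pi(X')$, and read $X_{\Lambda'}$. Finally, apply the selector and predictor to one more posterior completion.

**Theorem 4.3 (Independent features).** Suppose the coordinates of $X$ are independent, with $Y\mid X$ arbitrary. For every leakage-free selector of budget $k$ and every predictor, this policy reads at most $kR$ features and increases the error by at most $\sqrt{k/(2R)}$.

Khan et al. (2026) split variance into an observed part and a completion part. Here the completion part is controlled by the chance that the next round reads a new feature of the true mask, which can happen at most $k$ times. Appendix B.2 gives the details.

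## 5 Acquisition-Cost Analysis

Theorem 4.2 is an upper bound for one sampler. We now show that exponential cost is unavoidable, even for a policy that only wants to predict one bit.

**1) Every sequential policy can need exponentially many reads.**

**Theorem 5.1 (Sequential lower bound).** Let $k$ be sufficiently large, and choose either

1. $k$ divisible by $5$, $\ d=2^{6k^2}$, and $Q=\lfloor5^{k/2}/k^9\rfloor$; or
2. $k$ divisible by $1200$, $\ d=2^{k/100}$, and $Q=\lfloor d^{1/7}\rfloor$.

There is a law of $(X,Y)$ with $d$ finite-valued features and full support that has two properties. Some leakage-free selector of budget $k$, with a suitable predictor, has error at most $3/k$. Every sequential policy with at most $Q$ reads has error at least $1/2-1/k$.

The label is stored in a few *active* members of a large family of $k$-sets. Each member carries a low-degree polynomial that is very large exactly when it is active. Noise hides activity from small subsets, and the low-degree terms cancel across the family, which gives (1). The main difficulty is keeping the mask probabilities nonnegative on the whole product space. Appendices B.3 to B.6 give the proof.

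**Corollary 5.2 (Cost of sequential access).**
$$\Omega\big(5^{k/2}/k^9\big)\le Q^\star(k)\le2\cdot3^k.$$

For the lower bound, round $k$ down to a multiple of five. For the upper bound, stop Algorithm 1 after $2\cdot3^k$ steps and apply Markov's inequality.

**2) General features are strictly more expensive than bits.** For binary features, draw $z$ uniformly, draw $\lambda\sim\pi(z)$, and read $x_\lambda$. If $x_\lambda=z_\lambda$, accept with probability $2^{|\lambda|-k}$. Repeat until a mask is accepted. One trial accepts $\lambda$ with probability $2^{-k}\pi_\lambda(x)$, so this elementary sampler is exact and uses at most $k2^k$ expected reads. Since $\sqrt5>2$, no construction with binary features can give the first part of Theorem 5.1.

**Scope.** We count reads, not computation. The upper bounds need (1) on the product space. Without it no bound in $k$ exists: revealing the nonzero entry of a one-hot vector has budget one, while finding that entry takes order $d$ reads. The lower bound is a worst-case construction with very large alphabets, and it makes no claim about typical datasets.

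## 6 Conclusion and Future Work

We compared leakage-free feature selection with sequential unmasking. Evaluating a selector on completed inputs turns it into a sequential policy with reversion, at a cost independent of the dimension and the feature spaces. The worst-case cost of sequential access is $2^{\Theta(k)}$, and it falls to $O(k^2)$ for independent features.

Our bounds do not determine the exact base, which lies between $\sqrt5$ and $3$. It also remains to find the weakest dependence condition under which the cost is polynomial.

## Appendix A: Standard Tools

### A.1 Geometric Noise

Call an integer-valued variable $g$ *geometric* if $\Pr(g=j)=2^{-|j|}/3$ for all $j\in\mathbb Z$.

**Lemma A.1.** Let $\Sigma$ be a sum of at most $n$ independent terms. Suppose each is a centered Bernoulli variable, or a geometric variable times a constant in $[-1,1]$. Then $\Pr(|\Sigma|>u\sqrt n)\le3e^{-u/4}$.

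*Proof.* For $|\theta|\le1/4$ we have $\mathbb Ee^{\theta g}=(5-4\cosh\theta)^{-1}\le e^{3\theta^2}$. Hoeffding's lemma gives the same bound for centered Bernoulli variables. Apply Chernoff's bound with $\theta=\pm1/(4\sqrt n)$. ∎

### A.2 Chordal Complexes

A *complex* is a family of sets, called faces, that is closed under taking subsets. Write $\mathcal K|_J$ for the faces contained in $J$. A complex is *chordal* if its faces are exactly the cliques of a graph with no induced cycle of length at least four.

**Lemma A.2.**

1. A chordal complex has a vertex ordering $i_1,i_2,\dots$ and faces $F_j$, with $i_j\in F_j\subseteq\{i_1,\dots,i_j\}$, such that the faces with last vertex $i_j$ are exactly the subsets of $F_j$ containing $i_j$.
2. A nonchordal complex $\mathcal K$ has a nonempty vertex set $J$ and an integer $r\ge2$ such that each element of $J$ lies in exactly $r$ maximal faces of $\mathcal K|_J$.

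*Proof.* The vertices of a chordal graph can be ordered so that the earlier neighbors of each vertex form a clique (Fulkerson and Gross, 1965). Let $F_j$ consist of $i_j$ and its earlier neighbors.

For the second part, consider the graph formed by the faces of size at most two. If some clique is not a face, take a minimal such clique $J$. Then $|J|\ge3$, and $r=|J|-1$ works. Otherwise take an induced cycle of length at least four, with $r=2$. ∎

### A.3 Removing Private Memory

A SUWR policy does not keep private randomness between steps. This loses nothing. Given a sequential policy, let $u_T$ be the probability that its set of read features ever equals $T$. Let $u_{T,a}$ be the probability that this happens and the next action is $a$, where an action is a new read or a final output. Both depend only on $x_T$. By induction on $|T|$, the policy that chooses $a$ with probability $u_{T,a}/u_T$ has the same values of $u_T$ and $u_{T,a}$.

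## Appendix B: Full Proofs

### B.1 Exact Sequential Simulation

*Proof of Lemma 4.1.* Apply (1) at each $x^A$ with $A\subseteq S$. Since $S\ne\varnothing$,
$$\sum_\lambda\sum_{A\subseteq S}(-1)^{|S\setminus A|}\pi_\lambda(x^A)=\sum_{A\subseteq S}(-1)^{|S\setminus A|}=0.$$
If $S\not\subseteq\lambda$, pick $i\in S\setminus\lambda$. Toggling $i$ in $A$ changes the sign and preserves $\pi_\lambda(x^A)$, so the inner sum vanishes. The terms with $\lambda\supseteq S$ are the signed weights of the states with unmasked set $S$. ∎

*Proof of Theorem 4.2.* Write $Z_S$ for the common weight in Lemma 4.1. Call a state *terminal* if $A=\lambda$. The terminal state $(\lambda,\lambda,\lambda)$ is even and has weight $\pi_\lambda(x)$.

Step 3 leaves $A$ and $\lambda$ unchanged. It is therefore a weight-preserving bijection from the nonterminal even states to the odd states. An odd state of positive weight has $S\ne\varnothing$ and $Z_S>0$, so step 4 is well defined.

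Consider the even states of positive weight. Let $\nu$ be the initial law, and let $P$ be the transition matrix of steps 3 and 4, with zero rows at terminal states. We claim that, as row vectors,
$$W=\nu+WP.\tag{2}$$
At a state with $S=\varnothing$, we have $\nu=W$ and there are no incoming transitions. At a state $\sigma$ with $S\ne\varnothing$, we have $\nu(\sigma)=0$. The bijection sends total weight $Z_S$ to the odd states with unmasked set $S$. Hence $(WP)(\sigma)=Z_S\cdot W(\sigma)/Z_S$, which proves (2).

Iterating (2) gives $\sum_{j<n}\nu P^j=W-WP^n\le W$. The expected number of visits to each even state is thus at most its weight. There are finitely many states, so the algorithm stops almost surely. It returns $\lambda$ with probability at most $\pi_\lambda(x)$. Both sides sum to one over $\lambda$, so equality holds.

Let the random set $B$ contain each coordinate independently with probability $1/3$. Then $\Pr(B\cap\lambda=A)=2^{|\lambda\setminus A|}3^{-|\lambda|}$. By (1), the total weight of all states is
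$$\sum_\lambda\sum_{A\subseteq\lambda}2^{|\lambda\setminus A|}\pi_\lambda(x^A)=\sum_\lambda3^{|\lambda|}\,\mathbb E_B\,\pi_\lambda(x^B)\le3^k.$$
Terminal states have total weight one, and the nonterminal even states carry half of the rest. This bounds the expected number of executions of step 3. Finally, $|S|\le|\lambda|\le k$ throughout. ∎

### B.2 Independent Features

*Proof of Theorem 4.3.* Let $h(x)=\sum_\lambda\pi_\lambda(x)\phi_\lambda(x_\lambda)$. The selector's error is $(1-\mathbb E[Yh(X)])/2$.

Let $\mathcal G_r$ be the policy's history after $r$ rounds and $T_r$ the set it has read. Write $\mathbb E_r$ for expectation given $\mathcal G_r$. The policy uses only values it has read, so the unread coordinates remain independent given $\mathcal G_r$. Draw $\Lambda\sim\pi(X)$ once, independently of the policy given $X$. Let $(X',\Lambda')$ be the draw in round $r+1$. Given $\mathcal G_r$, it is an independent copy of $(X,\Lambda)$, and so
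$$1-(\mathbb E_rh(X))^2=\sum_{\lambda,\lambda'}\mathbb E_r\Big[\pi_\lambda(X)\pi_{\lambda'}(X')\big(1-\phi_\lambda(X_\lambda)\phi_{\lambda'}(X'_{\lambda'})\big)\Big].$$

If $\lambda\cap\lambda'\subseteq T_r$, independence lets us replace $X'$ by $X$ in that term. The replaced terms are nonnegative, and their sum over all pairs is $1-\mathbb E_r[h(X)^2]$. The other pairs contribute at most twice their probability. Therefore
$$\mathbb E\operatorname{Var}(h(X)\mid\mathcal G_r)\le2\Pr(\Lambda\cap\Lambda'\not\subseteq T_r)\le2\,\mathbb E|\Lambda\cap(T_{r+1}\setminus T_r)|.$$
The right side sums to at most $2k$ over $r$, and the left side is nonincreasing. Hence $\mathbb E\operatorname{Var}(h(X)\mid\mathcal G_R)\le2k/R$.

Given $(X,Y,\mathcal G_R)$, the final prediction has mean $\mathbb E_Rh(X)$. Its excess error is at most $\frac12\mathbb E|h(X)-\mathbb E_Rh(X)|\le\sqrt{k/(2R)}$. ∎

### B.3 Parameters and Hidden State for Theorem 5.1

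Throughout, $k$ is sufficiently large. We use integers $t\le s<k$ and a polynomial $q(f)=\sum_{j=0}^t\kappa_j\binom fj$.

- In case 1, let $t=s=4k/5$ and $\kappa_j=(-2)^j$.
- In case 2, let $t=k/600$, $s=3t/2$ and $q(f)=\binom ft$.

In both cases $|\kappa_j|\le2^t$. Define
$$N=\binom ks,\qquad H=\max_{f\in\{0,\dots,s\}}|q(f)|,\qquad\delta(f)=q(f)-q(f-1),\qquad m=16^kd^t.$$

**Lemma B.1.** We have $H\ge1$, and $\delta$ is nonnegative and nondecreasing on the integers $f>s$. Moreover,
$$Q\le\frac{q(k)}{k^8H\sqrt N},\qquad2^km\,(Q/d)^{s+1}\le d^{-2/3},\qquad m\le\binom dk.\tag{3}$$

*Proof.* The last inequality follows from $\binom dk\ge(d/k)^k$, $t\le4k/5$ and $d^{1/5}\ge16k$.

In case 1, $q(f)=(-1)^f$ for $f\le t$, so $H=1$. Put $r_u(f)=(-1)^u\sum_{j\le u}(-2)^j\binom fj$. Then $r_0=1$, $r_u(u)=1$, and Pascal's rule gives
$$r_u(f+1)=r_u(f)+2r_{u-1}(f).$$
By induction, $r_u$ is positive and nondecreasing on $f\ge u$, and $r_u(f)\ge2^u\binom{f-1}u$ for $f\ge\max(u,1)$. Since $t$ is even, $q=r_t$. Thus $\delta(f)=2r_{t-1}(f-1)$ and $q(k)\ge2^tN/5$.

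The number $4^tN$ is the largest of the $k+1$ terms in the expansion of $(1+4)^k$. Hence $q(k)/\sqrt N\ge5^{k/2}/(5\sqrt{k+1})\ge5^{k/2}/k$, which gives the first inequality. The left side of the second is at most $32^k3^{k^2}/d\le d^{-2/3}$.

In case 2, $H=\binom st$ and $\delta(f)=\binom{f-1}{t-1}$. Since $k/s=400$,
$$\frac{q(k)}{H\sqrt N}\ge\frac{400^t}{(400e)^{3t/4}}=(400/e^3)^{t/4}\ge2^t.$$
Now $d=2^{6t}$ and $Q\le2^{6t/7}$, which gives the first inequality. The left side of the second is at most $2^{3000t+6t^2-7.5t^2}\le2^{-4t}$. ∎

**Lemma B.2 (Sparse keys).** There is a family of $m$ subsets of $[d]$ of size $k$, called *keys*, such that every set of at most $Q$ features meets fewer than $2Q$ keys in more than $s$ elements.

*Proof.* Choose the family uniformly, and fix $T$ of size $Q$. The fraction of $k$-sets that meet $T$ in more than $s$ elements is at most $p=2^k(Q/d)^{s+1}$. The family contains $2Q$ of them with probability at most $(mp)^{2Q}\le d^{-4Q/3}$. Take a union bound over the at most $d^Q$ choices of $T$. ∎

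Fix such a family. From now on, $\lambda$ denotes a key and $U$ denotes a set with $1\le|U|\le t$. There are at most $d^t$ such sets. Let $\deg U$ be the number of keys containing $U$, and set
$$\Gamma=k^4H\sqrt N,\qquad D=3k\Gamma,\qquad\rho=kD/q(k).$$
By (3), $\rho Q\le3/k^2$.

The *hidden state* consists of the following independent variables:

- a uniform label $Y$;
- for each key, an activity bit $\alpha_\lambda\sim\mathrm{Bernoulli}(\rho)$;
- for each key and each $s$-subset $S\subset\lambda$, a geometric variable $g_{\lambda,S}$.

For $U,F\subseteq\lambda$, define
$$c_{\lambda,U}=\kappa_{|U|}\Big(\alpha_\lambda-\rho+\sum_{S\supseteq U}g_{\lambda,S}\Big),\qquad n_\lambda(F)=\sum_Sg_{\lambda,S}\,q(|F\cap S|).$$
Exchanging sums gives
$$\sum_{U\subseteq F}c_{\lambda,U}=n_\lambda(F)-n_\lambda(\varnothing)+(\alpha_\lambda-\rho)\big(q(|F|)-q(0)\big).\tag{4}$$

Call the hidden state *regular* if, for all indices,
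$$|g_{\lambda,S}|\le k^4,\qquad|n_\lambda(F)|\le\Gamma,\qquad\Big|\sum_{\lambda\supseteq U}c_{\lambda,U}\Big|\le B_U:=2^tk^4\sqrt{2^k\deg U}.\tag{5}$$
The last sum is $\kappa_{|U|}$ times a sum of at most $2^k\deg U$ independent terms. There are $2^{O(k^3)}$ conditions in all. By Lemma A.1, the state is regular except with probability at most $e^{-k^4/5}$. There are finitely many regular states. Since $\sum_U\deg U\le2^km$, Cauchy–Schwarz gives
$$\sum_UB_U\le4^kk^4\sqrt{d^tm}=k^4m.\tag{6}$$

### B.4 Hiding the Label

Attach the *message* $(c_{\lambda,U})_{\lambda\supseteq U}$ to each $U$, and the message $\alpha_\lambda Y$ to each key. In the *message game*, a policy that has read the set $T$ sees the messages of all subsets of $T$.

**Lemma B.3.** Draw the hidden state conditioned on regularity. Every policy with at most $Q$ reads in the message game has error at least $1/2-7/k^2$.

*Proof.* We may assume that the policy is deterministic. First omit the conditioning.

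Fix a key $\lambda$ and a transcript after which the policy requests its $(s+1)$th feature of $\lambda$. Let $S$ be the $s$ features of $\lambda$ already read. The transcript is the intersection of two events. One concerns $Y$ and the other keys. The other, $E$, fixes $(c_{\lambda,U})_{U\subseteq S}$.

The variables $\alpha_\lambda$ and $g_{\lambda,S}$ enter $E$ only through their sum. Shifting a geometric variable by one changes each probability by a factor of at most two. Hence
$$\Pr(E\mid\alpha_\lambda=0)\ge\tfrac12\Pr(E\mid\alpha_\lambda=1).$$
By independence across keys, $\lambda$ is active with conditional probability at most $2\rho$ given the transcript.

Sum over keys and such transcripts. By Lemma B.2, the policy reads more than $s$ features of some active key with probability at most $4\rho Q$. Outside this event, flipping $Y$ leaves the transcript unchanged. The error is therefore at least $1/2-2\rho Q\ge1/2-6/k^2$. Conditioning on regularity changes it by at most $e^{-k^4/5}$. ∎

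From now on the hidden state is conditioned on regularity. Call a finite-valued feature vector $X$ *local* if, for every $T$, the law of $X_T$ given the hidden state depends only on the messages of subsets of $T$.

Lemma B.3 applies to every local $X$. Indeed, a player of the message game can answer a request for feature $i$ by sampling it given the earlier answers $X_T$ and the hidden state. This conditional law depends only on the messages of subsets of $T\cup\{i\}$.

To obtain a local vector $X^0$, encode each message in a finite cyclic group. Split it into uniformly random additive shares, one for each member of its set, independently across messages. Let $X^0_i$ list the shares of feature $i$. An incomplete collection of shares is uniform, so $X^0$ is local. The features in a set determine its message.

### B.5 Controlling Inconsistent Inputs

A selector must be defined on every tuple of feature values, including tuples that mix several hidden states. For a finite-valued $X$ and any tuple $y$, define the complex
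$$\mathcal K_X(y)=\{F\subseteq[d]:\Pr(X_F=y_F)>0\}.$$

**Lemma B.4 (Tagging).** Every local $X$ has a local extension $X'$, with $X'_i=(X_i,\tau_i)$, that has the following property. Let $y'$ be any tuple of tagged values and $y$ its untagged part. Then $\mathcal K_{X'}(y')\subseteq\mathcal K_X(y)$. If $\mathcal K_X(y)|_\lambda$ is not chordal, the inclusion is strict on $\lambda$.

*Proof.* Call $(J,y_J)$ an *obstruction* if $\mathcal K_X(y)|_J$ satisfies part 2 of Lemma A.2 for some $r\ge2$. There are finitely many obstructions. For each one, set $b_F=1$ for one maximal face $F$ of $\mathcal K_X(y)|_J$ and $b_F=0$ for the others.

For a maximal face $F$, let $\nu_F$ be uniform on the vectors in $\mathbb Z_r^F$ with sum $b_F$. For any other face, let $\nu_F$ be uniform on $\mathbb Z_r^F$. The marginal of $\nu_F$ on any $F'\subseteq F$ is then $\nu_{F'}$.

Given $X$, the set $F=\{i\in J:X_i=y_i\}$ is a face. Give its members tags drawn from $\nu_F$, and give all other features a blank. Do this with fresh randomness for every obstruction, and let $\tau_i$ list the tags of feature $i$. For each obstruction, the nonblank tags on $T$ have law $\nu_{F\cap T}$, which depends only on $X_T$. Thus $X'$ is local.

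The inclusion of complexes is immediate. Suppose that $\mathcal K_X(y)|_\lambda$ is not chordal and that equality holds on $\lambda$. By Lemma A.2 there is an obstruction $(J,y_J)$ with $J\subseteq\lambda$. Its tags $(a_i)_{i\in J}$ in $y'$ must be nonblank and satisfy $\sum_{i\in F}a_i=b_F$ for every maximal face. Adding these equations gives $r\sum_ia_i=1$ in $\mathbb Z_r$, a contradiction. ∎

Let $C$ be $2^k$ times the largest value of $|c_{\lambda,U}|$ over regular states, and fix a positive integer $L\ge2^kC$. Apply Lemma B.4 repeatedly to obtain $X^1,\dots,X^L$. Our feature vector is $X=X^L$, and $\mathcal X_i$ is the support of $X_i$.

For $y\in\mathcal X$, let $\mathcal K_j(y)$ be the complex of $X^j$ at $y$ with the later tags removed. These complexes decrease with $j$, and a key has only $2^k$ subsets. Consequently,
$$\mathcal K_j(y)|_\lambda\text{ is chordal for all but at most }2^k\text{ levels }j<L.\tag{7}$$

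### B.6 The Selector

If $U\in\mathcal K_0(y)$, let $c_{\lambda,U}(y)$ be decoded from the shares in $y_U$. Otherwise set it to zero. Let $v_U(y)$ be the fraction of levels $j\in\{0,\dots,L-1\}$ with $U\in\mathcal K_j(y)$. Both quantities depend only on $y_U$. Assign weights to the masks $\lambda$ and $U$ by
$$V_\lambda(y)=(k+1)D+\sum_{U\subseteq\lambda}v_U(y)\,c_{\lambda,U}(y),\qquad V_U(y)=B_U-v_U(y)\sum_{\lambda\supseteq U}c_{\lambda,U}(y).$$
Each weight depends only on the features in its mask. For every $y$, the weights sum to the constant
$$Z=m(k+1)D+\sum_UB_U.$$

**Lemma B.5.** All weights are nonnegative on $\mathcal X$.

*Proof.* If $v_U(y)>0$, then $y_U$ decodes to the message of a regular state. Thus (5) gives $V_U(y)\ge0$.

Fix a key $\lambda$ and a level whose complex $\mathcal K$, restricted to $\lambda$, is chordal. Take $i_j$ and $F_j$ from Lemma A.2 for this restriction. Each $y_{F_j}$ is consistent with some regular state, which may vary with $j$. Subtracting (4) at $F_j\setminus\{i_j\}$ from (4) at $F_j$, both in that state, gives
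$$\sum_{U:\ i_j\in U\subseteq F_j}c_{\lambda,U}(y)\ge-2\Gamma+(\alpha_\lambda-\rho)\,\delta(|F_j|).$$

If $|F_j|\le s$, the last term is at least $-2H$. Otherwise $s<|F_j|\le j$, and it is at least $-\rho\,\delta(j)$ by Lemma B.1. Sum over the at most $k$ vertices, and use $\rho q(k)=kD$ and $2kH+H+1\le k\Gamma$:
$$\sum_{U\in\mathcal K|_\lambda}c_{\lambda,U}(y)\ge-2k\Gamma-2kH-\rho\big(q(k)-q(s)\big)\ge1-(k+1)D.$$

The sum in $V_\lambda(y)$ is the average of the left side over all $L$ levels. By (7), the nonchordal levels contribute at least $-2^kC/L\ge-1$ to that average. Hence $V_\lambda(y)\ge0$. ∎

*Proof of Theorem 5.1.* By Lemma B.5, dividing the weights by $Z$ defines a leakage-free selector of budget $k$. When the mask is a key, the predictor decodes $\alpha_\lambda Y$ and outputs it if it is a sign. In all other cases it outputs $1$.

On the support of $X$, every $v_U$ equals one. For an inactive key, (4) and (5) give
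$$V_\lambda=D+n_\lambda(\lambda)-n_\lambda(\varnothing)+\rho q(0)\le2D.$$
By (5) and (6), $\sum_UV_U\le2k^4m\le Dm$. The selector therefore chooses a mask other than an active key with probability at most $3Dm/Z\le3/(k+1)$, which bounds its error.

Since $X$ is local, Lemma B.3 shows that every sequential policy with at most $Q$ reads has error at least $1/2-7/k^2$. Finally, mix the law of $(X,Y)$ with the uniform law on $\mathcal X\times\{-1,1\}$, giving the latter weight $k^{-2}$. The mixture has full support, and each error changes by at most $k^{-2}$. For large $k$, the two errors are at most $3/k$ and at least $1/2-1/k$, respectively. ∎
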